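\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\C}{\mathcal C}
\newcommand{\Ho}{\mathcal H}

\begin{document}
\title{On optimal uniform estimation in the lag functional linear model with unknown effect lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a functional linear model in which a sparse response depends on one dense and one sparse predictor through windows of their past. Uniform consistency is known when the windows are given and the coefficient functions have a finite basis expansion. We remove both assumptions and, for predictors of finite smoothness, determine the minimax rates for the coefficient functions in the supremum norm and for the effect lags. There are three regimes. If the predictors are correlated only on large time scales, each coefficient function has the rate of its own sampling design. If they are also correlated on small scales, both have the dense rate when the windows are disjoint, and both have the sparse rate when the windows overlap. In the original model with a finite basis, we obtain the root-$n$ rate for the lags and a one-dimensional uniform rate for the coefficient functions.
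\end{abstract}

\section{Introduction}
Many studies record several processes on the same subjects at very different frequencies. A sensor may report temperature every hour, while soil moisture and the growth of a tree are measured on a few irregular visits. The effect of one process on another often begins after a delay and later dies out. One then wants to know which part of the past matters for each predictor, how strongly it acts, and how accurately these questions can be answered from mixed data.

The function-on-function model of Ramsay and Dalzell (1991),
$$Y(t)=\beta_0(t)+\int_0^1\beta(s,t)X(s)\,ds+e(t),$$
has no notion of delay. Historical models, which go back to Malfait and Ramsay (2003), keep only a window of the past:
$$Y(t)=\beta_0(t)+\int_{\delta_1}^{\delta_2}\beta(s,t)X(t-s)\,ds+e(t).$$
See also Harezlak et al.\ (2007), Kim et al.\ (2011) and Pomann et al.\ (2016). Liu et al.\ (2019) include one dense and one sparse predictor, each with its own window. Their Theorem 1 states that ridge estimators of the two coefficient functions are uniformly consistent. It gives no rate, treats the lags as known, and assumes an exact expansion in finitely many known functions of $s$.

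For a scalar response, Hall and Hooker (2016) and Guan et al.\ (2018) estimate the end of the support consistently, and Huang and Wang (2022) give a rate for the estimated null region. Xun and Cao (2019) propose a lag estimator for a functional response and study it numerically. Kneip et al.\ (2026) obtain rates at fixed $t$ for a model with one predictor, the window $[0,t]$ and a concurrent effect. Yan and Yao (2026) find the minimax prediction risk for one discretely observed predictor, without lags. To our knowledge, no minimax result is available for the model with unknown windows and heterogeneous predictors.

This paper provides such a result, with unknown covariances and without a basis assumption. The rate for a predictor turns out not to be determined by its own sampling design. As an illustration, take predictors as rough as Brownian motion, twice differentiable coefficient functions that jump at the ends of the windows, and at least $n^{2/7}$ grid points for the dense predictor $X_1$. Theorems 1 and 2 give the following minimax rates for $n$ subjects.
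\begin{center}\small
\begin{tabular}{|l|cccc|}\hline
 & $\beta_1$ & $\beta_2$ & lags of $X_1$ & lags of $X_2$\\\hline
uncoupled predictors & $(\log n/n)^{1/4}$ & $(\log n/n)^{1/5}$ & $n^{-3/7}$ & $n^{-1/3}$\\
coupled, disjoint windows & $(\log n/n)^{1/4}$ & $(\log n/n)^{1/4}$ & $n^{-3/7}$ & $n^{-3/7}$\\
coupled, overlapping windows & $(\log n/n)^{1/5}$ & $(\log n/n)^{1/5}$ & $n^{-3/7}$ & $n^{-3/7}$\\\hline
\end{tabular}
\end{center}
Here uncoupled means that the cross-covariance is smooth, and coupled means that small increments of the predictors are correlated. Theorem 3 treats the setting of Liu et al.\ (2019), with smooth covariances and a finite basis. It extends uniform consistency to unknown lags and supplies rates.

Several ideas are borrowed. Kneip et al.\ (2016) and Po\ss{} et al.\ (2019) locate points of impact through singularities of a cross-covariance. Goldenshluger et al.\ (2006, 2008) locate change-points under a known convolution in white noise; the use of a zero crossing comes from their work, and our exponents for the lags have the same form as theirs. Mohammadi and Panaretos (2021) and Berger and Holzmann (2024) smooth a covariance on one side of the diagonal. The transition of our rates in the number of grid points parallels that in Yan and Yao (2026).

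Section 2 describes the model. Section 3 constructs the estimators and proves their rates, and section 4 proves the matching lower bounds. Section 5 deals with the finite basis. Sections 6 and 7 concern prediction and implementation.

\section{Model}
Let $X_1,X_2$ be centred, jointly measurable processes on $[0,1]$ with covariances $C_{pq}(u,v)=E[X_p(u)X_q(v)]$. The windows $\Delta_p=[\delta_{p1},\delta_{p2}]$ are unknown subintervals of $[0,\tau]$, where $\tau<1$ is known. Put $I=[\tau,1]$. For independent and identically distributed subjects $i=1,\dots,n$ we observe
$$W_{1ij}=X_{1i}(j/m)+\epsilon_{1ij}\quad(j=1,\dots,m),\qquad W_{2ij}=X_{2i}(s_{ij})+\epsilon_{2ij},$$
and, at times $t_{ij}\in I$,
\begin{equation}\label{model}
Y_{ij}=\beta_0(t_{ij})+\sum_{p=1}^2\int_{\Delta_p}\beta_p(s,t_{ij})X_{pi}(t_{ij}-s)\,ds+e_{ij}.
\end{equation}

The H\"older ball $\Ho^a(M)$ consists of the functions whose partial derivatives up to order $\lceil a\rceil-1$ are bounded by $M$, those of top order being H\"older with exponent $a+1-\lceil a\rceil$ and constant $M$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, $H^\nu$ for the Sobolev space on $[0,1]$, and $\|f\|_{-\nu}=\sup\{\int f\phi:\|\phi\|_{H^\nu}\le1\}$. Fix $M\ge1$, integers $\nu\ge1$ and $\kappa\ge0$, and a real $\alpha\ge\kappa+1$. Put
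$$\gamma=\alpha+2\nu,\qquad\rho=2\nu+\kappa.$$

\begin{itemize}
\item[(A1)] A subject has between $2$ and $M$ times $s_{ij}$ and between $1$ and $M$ times $t_{ij}$, independent of the curves. The pairs $(s_{i1},s_{i2})$ and $(s_{i1},t_{i1})$ have unknown densities, at least $1/M$ on $[0,1]^2$ and $[0,1]\times I$. The errors are centred and independent of each other, of the curves and of the times. Also $|\beta_0|\le M$.

\item[(A2)] The errors have $\psi_2$ norm at most $M$. Every finite linear combination $\xi$ of values of $X_p$ satisfies $\|\xi\|_{\psi_2}\le M(E\xi^2)^{1/2}$.

\item[(A3)] There are $C^\pm_{pq}\in\Ho^\gamma(M)$ on $[0,1]^2$ with $C_{pq}=C^+_{pq}$ for $u\ge v$ and $C_{pq}=C^-_{pq}$ for $u\le v$. The derivatives $\partial_u^j(C^+_{pq}-C^-_{pq})(u,u)$ vanish for $j\le2\nu-2$. For $j=2\nu-1$ they are denoted by $a_{pq}(u)$, and $|a_{pp}|\ge1/M$, $|\det(a_{pq})|\ge1/M$. For bounded $f_1,f_2$,
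\begin{equation}\label{coer}
\sum_{p,q}\iint f_p(u)C_{pq}(u,v)f_q(v)\,du\,dv\ge M^{-1}\sum_p\|f_p\|_{-\nu}^2.
\end{equation}

\item[(A4)] The windows have length at least $1/M$, and $\beta_p$ is the restriction of a function in $\Ho^\alpha(M)$ on $[-1,1]\times I$. At each end, $\partial_s^j\beta_p(\delta_{pk},\cdot)=0$ for $j<\kappa$ and $\max_{t\in I}|\partial_s^\kappa\beta_p(\delta_{pk},t)|\ge1/M$.
\end{itemize}
Condition (A3) is of the type introduced by Sacks and Ylvisaker (1966). It covers Mat\'ern processes of smoothness $\nu-1/2$, but does not require stationarity. In (A4), the effect starts and stops abruptly if $\kappa=0$, and fades in and out if $\kappa\ge1$.

We call the predictors \emph{uncoupled} if $C_{12}\in\Ho^{\max(\gamma,3\nu)}(M)$ on the whole square. We then take $C^+_{pq}=C^-_{pq}$ for $p\ne q$, so that $a_{12}=a_{21}=0$. We call them \emph{coupled} if $|a_{12}|\ge1/M$, and then assume that the four lags are at least $1/M$ apart. This gives three classes of distributions, to which we attach indices $\omega(p)$ and $\pi(p)$:
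\begin{center}
\begin{tabular}{|l|cc|}\hline
 & $\omega(p)$ & $\pi(p)$\\\hline
Case I: uncoupled & $p$ & $p$\\
Case II: coupled, $\Delta_1\cap\Delta_2=\emptyset$ & $1$ & $1$\\
Case III: coupled, $\Delta_1\cap\Delta_2\ne\emptyset$ & $2$ & $1$\\\hline
\end{tabular}
\end{center}

Except in section 5, we assume $m/n^{1/(2\gamma)}\to\infty$. With $m_1=m$ and $m_2=1$, define bandwidths by
\begin{equation}\label{band}
n\,h_p^{2\alpha+2\nu+2}\min(1,m_ph_p^{2\nu})=\log n,\qquad n\,b_p^{2\alpha+2\nu+1}\min(1,m_pb_p^{2\nu})=1.
\end{equation}
Explicitly,
$$h_p=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1{2\alpha+2\nu+2}},\Big(\frac{\log n}{nm_p}\Big)^{\frac1{2\alpha+4\nu+2}}\Big\},\qquad b_p=\max\Big\{n^{-\frac1{2\alpha+2\nu+1}},(nm_p)^{-\frac1{2\alpha+4\nu+1}}\Big\}.$$
It follows that $mb_1\to\infty$, $n^{-1/5}\le b_1\le b_2$, $b_p=o(h_p)$, $h_1\le h_2$ and $h_2^2=o(h_1)$. Below, $n$ is large and $K,c$ denote positive constants that depend only on $\alpha,\nu,\kappa,\tau,M$. ``With high probability'' means with probability tending to one uniformly over the class.

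Define $f_t=(f_{1,t},f_{2,t})$ and the operators $\C_p^{(j)}$ by
\begin{equation}\label{fdef}
f_{q,t}(v)=\beta_q(t-v,t)1_{\Delta_q}(t-v),\qquad \C_p^{(j)}f(u)=\sum_q\int_0^1\partial_u^jC_{pq}(u,v)f_q(v)\,dv,
\end{equation}
with derivatives taken off the diagonal, and put $\C_p=\C_p^{(0)}$. The covariance between $X_p(u)$ and a response at time $t$ is $g_p(u,t)=\C_pf_t(u)$. Let $S_p=\{\delta_{p1},\delta_{p2}\}$ in Case I, and let $S_1=S_2$ be the set of all four lags otherwise. Call a function $F(u,t)$ \emph{regular} if $\partial_u^jF\in\Ho^\alpha(K)$ for $j\le2\nu$. Then $F(\cdot,t)\in\Ho^\gamma(K)$.

\begin{lemma}\label{structure}
The lines $t-u\in S_p$ cut $[0,1]\times I$ into regions. On each region $g_p$ agrees with a regular function defined on the whole rectangle, called a branch. Off these lines,
\begin{equation}\label{normal}
\partial_u^jg_p(\cdot,t)=\C_p^{(j)}f_t\quad(j<2\nu),\qquad\partial_u^{2\nu}g_p(\cdot,t)=\sum_qa_{pq}f_{q,t}+\C_p^{(2\nu)}f_t.
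\end{equation}
For $\delta=\delta_{qk}\in S_p$, the difference $D$ of the two branches that meet at $t-u=\delta$ satisfies
\begin{equation}\label{jump}
\partial_u^jD(t-\delta,t)=0\quad(j<\rho),\qquad\partial_u^\rho D(t-\delta,t)=\pm a_{pq}(t-\delta)\,\partial_s^\kappa\beta_q(\delta,t),
\end{equation}
with a sign that does not depend on $t$.
\end{lemma}
\begin{proof}
The contribution of $X_q$ to $g_p$ is
$$\int_{\delta_{q1}}^xC^-_{pq}(u,t-s)\beta_q(s,t)\,ds+\int_x^{\delta_{q2}}C^+_{pq}(u,t-s)\beta_q(s,t)\,ds,$$
where $x=\delta_{q1}$, $t-u$ or $\delta_{q2}$ according as $t-u$ lies below, in or above $\Delta_q$. Each of the three formulas makes sense on the whole rectangle, and they coincide if $C^+_{pq}=C^-_{pq}$. When $x=t-u$, the $(j+1)$th differentiation in $u$ produces the boundary term $\partial_u^j(C^+_{pq}-C^-_{pq})(u,u)\beta_q(t-u,t)$. With (A3) this gives (\ref{normal}). The differentiated integrands and the boundary term belong to $\Ho^\alpha(K)$, which gives regularity.

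Put $z=u-t+\delta$. Taylor expansion of both factors gives
$$\pm D=\int_0^z(C^+_{pq}-C^-_{pq})(u,u-z+y)\,\beta_q(\delta-y,t)\,dy=(-1)^\kappa a_{pq}(t-\delta)\,\partial_s^\kappa\beta_q(\delta,t)\frac{z^\rho}{\rho!}+O(|z|^{\rho+1}).$$
Since $\gamma\ge\rho+1$, this proves (\ref{jump}).
\end{proof}

\section{Estimation}
We form raw covariance surfaces, locate their singular lines, estimate their derivatives, and solve (\ref{normal}). If a step is undefined, for instance because a cell is empty, the estimators are set to zero.

\paragraph{Raw covariances.}
Put $k_0=\lceil\gamma\rceil-1$. Let $\tilde W_i(u)=\sum_j\Lambda_j(u)W_{1ij}$ be the value at $u$ of the polynomial that interpolates the data at the $k_0+1$ nearest grid points. The weights $\Lambda_j$ are bounded, vanish for $|u-j/m|>K/m$, and reproduce polynomials of degree $k_0$.

To treat all surfaces together, write $C_{p3}=g_p$, $I_1=I_2=[0,1]$ and $I_3=I$. Draw independent uniform variables $V_{i1}$ on $[0,1]$ and put
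$$Z_{i1}=\tilde W_i(V_{i1}),\qquad(V_{i2},Z_{i2})=(s_{i2},W_{2i2}),\qquad(V_{i3},Z_{i3})=(t_{i1},Y_{i1}).$$
Let $\ell_p=(\log^2n/n)^{1/p}$.
\begin{itemize}
\item For $p=1$, split $I_q$ into $\lceil1/\ell_1\rceil$ equal cells. Let $\tilde C_{1q}(u,v)$ be the average of $\tilde W_i(u)Z_{iq}$ over the subjects with $V_{iq}$ in the cell of $v$.
\item For $p=2$, split each side of $[0,1]\times I_q$ into $\lceil1/\ell_2\rceil$ equal parts. Let $\tilde C_{2q}(u,v)$ be the average of $W_{2i1}Z_{iq}$ over the subjects with $(s_{i1},V_{iq})$ in the cell of $(u,v)$.
\end{itemize}
By Chernoff's bound, with probability at least $1-Kn\exp(-c\log^2n)$ every cell $B$ contains $n_B\ge n|B|/(2M)$ subjects. For a given pair $(p,q)$ we condition on the cell memberships, assume this event, and let $\bar C_{pq}$ be the conditional mean of $\tilde C_{pq}$. The singular lines of $C_{pq}$ are the diagonal if $q\le2$, and the lines $v-u\in S_p$ if $q=3$.

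\begin{lemma}\label{raw}
(i) At distance at least $K(\ell_p+1/m)$ from the singular lines, $|\bar C_{pq}-C_{pq}|\le K(\ell_p+m^{-\gamma})$.

(ii) Let $|w|\le1$. Suppose that $w(\cdot,v)$ vanishes for $v$ outside an interval $J$ of length $\lambda$, and is supported for each $v$ in an interval of length $h\in[1/m,1]$. For $1\le x\le nh\lambda$, with conditional probability at least $1-2e^{-x}$,
$$\frac1{h\lambda}\Big|\iint w\,(\tilde C_{pq}-\bar C_{pq})\Big|\le K\sigma\Big(\frac x{nh\lambda}\Big)^{1/2},$$
where $\sigma=1$. If every $w(\cdot,v)$ is orthogonal to the polynomials of degree less than $\nu$, one may take $\sigma^2=h^{2\nu}+1/m_p$.
\end{lemma}
\begin{proof}
(i) Given the exact times, each product has mean $C_{pq}$ at a point within $K\ell_p$ of $(u,v)$, interpolated in each variable that belongs to $X_1$. Measurement errors contribute only when $p=q=1$ and that point is within $K/m$ of the diagonal. Away from the singular lines the interpolation error is at most $Km^{-\gamma}$, and $C_{pq}$ is Lipschitz.

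(ii) We use Bernstein's inequality (Vershynin 2018, Theorem 2.8.1): a sum of independent centred variables with $\psi_1$ norms $y_i$ is bounded by $K\{(x\sum y_i^2)^{1/2}+x\max y_i\}$ with probability at least $1-2e^{-x}$. It suffices to show
\begin{equation}\label{weights}
\max_iy_i\le K\sigma/n,\qquad\sum_iy_i^2\le K\sigma^2h\lambda/n.
\end{equation}
Recall that $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. For $p=2$, a subject in cell $B$ has $y_i\le Kn_B^{-1}\iint_B|w|$. Thus $y_i\le K/n$ and $\sum y_i\le Kh\lambda$, which gives (\ref{weights}).

For $p=1$ we claim $\|\int w(u,v)\tilde W_i(u)\,du\|_{\psi_2}\le K\sigma h^{1/2}$. This gives $y_i\le K\sigma h^{1/2}|B\cap J|/n_B$, and hence (\ref{weights}). For $\sigma=1$ the claim follows from the triangle inequality. In the orthogonal case, write the integral as $\sum_jc_jW_{1ij}$. Here $|c_j|\le K/m$, the nonzero $c_j$ sit in an interval of length $Kh$, and they annihilate polynomials of degree less than $\nu$. The measurement errors contribute at most $K(h/m)^{1/2}$. By (A3), all derivatives of $C_{11}$ up to order $2\nu-2$ match on the diagonal, so they are Lipschitz on the square. Each monomial of total degree at most $2\nu-2$ has degree less than $\nu$ in one variable. Subtracting a Taylor polynomial therefore gives
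$$\sum_{j,l}c_jc_lC_{11}(j/m,l/m)\le Kh^2h^{2\nu-1},$$
and (A2) proves the claim.
\end{proof}

We shall use the inequalities
\begin{equation}\label{rawbias}
\ell_p+m^{-\gamma}\le b_p^\gamma,\qquad\ell_p+m^{-\gamma}\le h_1^{\alpha+\nu},
\end{equation}
which follow from (\ref{band}) and $mb_1\to\infty$. We also need one fact on least squares. Let $\Pi F$ be the polynomial fit of degree $k_0$ to $F$ on an interval of length $h$, and let $\mathcal L_i$ be the Legendre polynomials of that interval, with $|\mathcal L_i|\le1$ on it. Within distance $Kh$ of the interval,
\begin{equation}\label{fit}
|(\Pi F)^{(j)}|\le Kh^{-j}\max_{j\le i\le k_0}\Big|\frac1h\int\mathcal L_iF\Big|.
\end{equation}
Applied to a Taylor remainder, this gives $|(\Pi F-F)^{(j)}|\le Kh^{a-j}$ for $F\in\Ho^a(K)$ and $j<a\le\gamma$.

\paragraph{Singular lines.}
For the moment, suppose it is known whether the predictors are coupled. If they are not, we apply the following procedure with $p=1$ and with $p=2$. If they are, we apply it with $p=1$ only and put $\hat S_2=\hat S_1$.

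Split $I$ into $\lceil4M^2\rceil$ equal intervals and discard the first and the last. For each remaining interval $J$, put $\tilde G_J(s)=\int_J\tilde C_{p3}(t-s,t)\,dt$ for $-|J|\le s\le\tau+|J|$. Let $P_{J,d,b}$ be the polynomial fit to $\tilde G_J$ on $[d+b,d+2b]$ minus the fit on $[d-2b,d-b]$.
\begin{itemize}
\item Flag $d\in(b_p/2)\mathbb Z\cap[0,\tau]$ if $\max_J|P^{(\rho)}_{J,d,b_p}(d)|>1/\log n$. Group flagged points that are at most $6b_p$ apart, and keep the smallest point of each group.
\item For each kept $d$, let $\hat J$ maximize $|P^{(\rho)}_{J,d,6b_p}(d)|$. Put into $\hat S_p$ the smallest minimizer of $|P^{(\rho-1)}_{\hat J,d,6b_p}|$ on $[d-3b_p,d+3b_p]\cap[0,\tau]$.
\end{itemize}

\begin{lemma}\label{lines}
With high probability $\hat S_p$ and $S_p$ have the same number of points. Taken in increasing order, these points differ by $O_P(b_{\pi(p)}^{\alpha+1-\kappa})$.
\end{lemma}
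\begin{proof}
Let $b\in\{b_p,6b_p\}$. If $|d-\delta|\le b/2$ for some $\delta\in S_p$, put $D_J(s)=\int_JD(t-s,t)\,dt$, where $D$ is the branch on the side $t-u>\delta$ minus the branch on the other side. If $d$ is more than $3b$ from $S_p$, put $D_J=0$. In both situations the fitting intervals stay at least $b/2$ from $S_p$.

For $j\in\{\rho-1,\rho\}$ we have $j\ge\nu$. The Legendre polynomials in (\ref{fit}) then satisfy the orthogonality condition of Lemma \ref{raw}, and $\sigma^2/(nb)\le Kb^{2\gamma}$ by (\ref{band}). Lemma \ref{raw}, (\ref{rawbias}) and (\ref{fit}) give, for $1\le x\le2\log n$ and with conditional probability at least $1-Ke^{-x}$,
\begin{equation}\label{profile}
\max_J\sup_{|s-d|\le b}|P^{(j)}_{J,d,b}(s)-D_J^{(j)}(s)|\le Kb^{\gamma-j}x^{1/2}.
\end{equation}

Let $\delta=\delta_{qk}\in S_p$. By (A4) and the Lipschitz property, $|\partial_s^\kappa\beta_q(\delta,\cdot)|\ge1/(2M)$ on some remaining $J$. Also $|a_{pq}|\ge1/M$, and both functions are continuous. So (\ref{jump}) yields
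$$D_J^{(\rho-1)}(\delta)=0\ \text{ for all }J,\qquad\max_J|D_J^{(\rho)}(\delta)|\ge c.$$
Moreover $D_J^{(\rho)}$ is Lipschitz. Take $x=2\log n$ and $j=\rho$ in (\ref{profile}), with a union bound over $d$. With high probability every flagged point is within $3b_p$ of $S_p$, and every point of $S_p$ has a flagged point within $b_p/2$. Hence there is exactly one kept $d$ for each $\delta$, and $|d-\delta|\le3b_p$.

For each $\delta$ there are at most $13$ possible values of $d$. So (\ref{profile}) with $b=6b_p$ holds for the kept $d$ with right side $O_P(b_p^{\gamma-j})$. In particular, with high probability $|D_{\hat J}^{(\rho)}|\ge c$ on the search interval. Write $P=P_{\hat J,d,6b_p}$ and let $\hat\delta$ be the minimizer. Then
$$c|\hat\delta-\delta|\le|D_{\hat J}^{(\rho-1)}(\hat\delta)|\le|P^{(\rho-1)}(\delta)|+O_P(b_p^{\gamma-\rho+1})=O_P(b_p^{\gamma-\rho+1}),$$
and $\gamma-\rho+1=\alpha+1-\kappa$.
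\end{proof}

With high probability the errors in Lemma \ref{lines} are therefore at most $\eta_p=h_{\pi(p)}^{\alpha+1-\kappa}$. We have
\begin{equation}\label{eta}
\eta_p=o(h_1),\qquad\eta_p^{\nu+\kappa}\le h_1^\alpha,\qquad\eta_p^\kappa\le h_{\pi(p)}^\alpha\ \text{ if }\kappa\ge1.
\end{equation}
The first relation holds because $\eta_p\le h_2^2$. For $1\le\kappa\le\alpha-1$, the others follow from $(1+\kappa)(\alpha+1-\kappa)\ge2\alpha$ and $\kappa(\alpha+1-\kappa)\ge\alpha$. For $\kappa=0$, the second follows from
$$\frac{\nu(\alpha+1)}{2\alpha+4\nu+2}\ge\frac{\alpha+1}{2\alpha+6}>\frac\alpha{2\alpha+4}\ge\frac\alpha{2\alpha+2\nu+2}.$$
Put $\zeta_p=2h_{\pi(p)}^{\alpha+1}$ and
$$U_p=\{s:\operatorname{dist}(s,\hat S_p)\ge\zeta_p\},\qquad U_{p,t}=\{u\in[0,1]:t-u\in U_p\}.$$

\paragraph{Derivatives.}
Cut $[0,1]\times I_q$ along the diagonal if $q\le2$, and along the lines $v-u\in\hat S_p$ if $q=3$. Let $h=h_1$ for $j\le\nu$, and $h=h_p$ for $\nu<j\le2\nu$. Thus the low derivatives are estimated at the dense bandwidth for both predictors.

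For a point of a region, take the nearest square of the lattice $h\mathbb Z^2$ that lies in the region at distance at least $h$ from its boundary. On this square, fit to $\tilde C_{pq}$ a polynomial of degree $k_0$ in each variable. Let $\hat C^{(j)}_{pq}$ be its $j$th derivative in $u$ at the given point, and write $\hat g_p^{(j)}=\hat C_{p3}^{(j)}$. Let $\hat a_{pq}(u)$ be the value of $\hat C_{pq}^{(2\nu-1)}(u,u)$ from the triangle $u\ge v$ minus that from the triangle $u\le v$.

\begin{lemma}\label{deriv}
With high probability the following bounds hold uniformly.

(i) For $j\le\nu$ and $q\le3$, $|\hat C_{pq}^{(j)}-\partial_u^jC_{pq}|\le Kh_1^\alpha$, off the diagonal if $q\le2$.

(ii) For $q\le2$, $|\hat a_{pq}-a_{pq}|\le Kh_p^\alpha$, and off the diagonal $|\hat C_{pq}^{(2\nu)}-\partial_u^{2\nu}C_{pq}|\le Kh_p^\alpha$.

(iii) For $u\in U_{p,t}$, $|\hat g_p^{(2\nu)}(u,t)-\partial_u^{2\nu}g_p(u,t)|\le Kh_p^\alpha$.
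\end{lemma}
\begin{proof}
Each region is convex and contains a disc of radius $c$. Shrinking this disc towards the given point shows that the chosen square is within distance $Kh$. By (\ref{eta}) the square is at least $h/2$ from the true singular lines. On it, $C_{pq}$ equals a regular function $F$, which is either $C^\pm_{pq}$ or a branch. Let $\Pi_u,\Pi_v$ be the fits in the two variables. Then
$$\partial_u^j\Pi_u\Pi_vF-\partial_u^jF=\Pi_v\partial_u^j(\Pi_uF-F)+(\Pi_v\partial_u^jF-\partial_u^jF)=O(h^{\gamma-j}+h^\alpha)=O(h^\alpha).$$
The bias of $\tilde C_{pq}$ contributes at most $Kh^{-j}(\ell_p+m^{-\gamma})\le Kh^\alpha$, by (\ref{rawbias}).

Apply Lemma \ref{raw} to all lattice squares, with $\lambda=h$ and $x=2\log n$. By (\ref{fit}), the random error is at most $K\sigma h^{-j-1}(\log n/n)^{1/2}$. We take $\sigma=1$ for $j\le\nu$ and $\sigma^2=h^{2\nu}+1/m_p$ for $j>\nu$. In both cases (\ref{band}) bounds the error by $Kh^\alpha$.

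It remains to compare $F$ with $C_{pq}$. They can differ only for $q=3$, between a true line and its estimate. By (\ref{jump}), their $j$th derivatives differ there by at most $K\eta_p^{\rho-j}$. Now (\ref{eta}) gives (i), and gives (iii) when $\kappa\ge1$. When $\kappa=0$, such points are excluded from $U_{p,t}$.
\end{proof}

The estimate $\hat a_{12}$ and its error bound do not involve $\hat S_p$. We therefore treat the predictors as coupled exactly when $\|\hat a_{12}\|_\infty>1/\log n$. This decision is correct with high probability.

\paragraph{Coefficient functions and lags.}
Define $\hat\C_p^{(j)}$ by (\ref{fdef}) with the kernels $\hat C_{pq}^{(j)}$. For $t$ in a grid of $n$ equally spaced points of $I$, let $\hat f_t$ minimize
\begin{align*}
Q_t(f)=\max_p\Big\{\|f_p\|_\infty&+h_1^{-\alpha}\max_{j\le\nu}\|\hat g_p^{(j)}(\cdot,t)-\hat\C_p^{(j)}f\|_\infty\\
&+h_p^{-\alpha}\sup_{U_{p,t}}\Big|\hat g_p^{(2\nu)}(\cdot,t)-\sum_q\hat a_{pq}f_q-\hat\C_p^{(2\nu)}f\Big|\Big\}
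\end{align*}
over pairs of step functions on $n$ equal subintervals of $[0,1]$. Ties are broken by the least $L^2$ norm.

For uncoupled predictors, $\hat\Delta_p=[\hat\delta_{p1},\hat\delta_{p2}]$ is the convex hull of $\hat S_p$. For coupled predictors, the four points of $\hat S_1$ bound three gaps. Call a gap active for $q$ if $|\hat f_{q,t}(t-s)|>1/\log n$ for some grid point $t$ and some $s\in U_q$ in the gap. Let $\hat\Delta_q$ be the closed convex hull of the gaps active for $q$. If these two windows are disjoint, recompute $\hat f_t$ under the constraint
\begin{equation}\label{constraint}
f_q(v)=0\quad\text{whenever}\quad\operatorname{dist}(t-v,\hat\Delta_q)>1/(4M).
\end{equation}

In all cases put $\hat\beta_p(s,t)=\hat f_{p,t'}(t'-s')$, where $t'$ is the grid point nearest to $t$ and $s'$ is the point of $\hat\Delta_p\cap U_p$ nearest to $s$. The estimators do not use knowledge of which case holds.

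\begin{theorem}
Assume (A1)--(A4) and $m/n^{1/(2\gamma)}\to\infty$. Uniformly over each of Cases I, II and III, for $p,k\in\{1,2\}$,
$$\sup_{(s,t)\in\Delta_p\times I}|\hat\beta_p(s,t)-\beta_p(s,t)|=O_P\big(h_{\omega(p)}^\alpha\big),\qquad|\hat\delta_{pk}-\delta_{pk}|=O_P\big(b_{\pi(p)}^{\alpha+1-\kappa}\big).$$
\end{theorem}
\begin{proof}
We work on the event where Lemma \ref{deriv} holds and the errors in $\hat S_p$ are at most $\eta_p$. All bounds are uniform in the grid point $t$.

Let $f^\circ$ be the step function that agrees with $f_t$ at the midpoints. Then $f^\circ_q-f_{q,t}$ is $O(1/n)$ both in $L^1$ and uniformly on $U_{q,t}$. For $p\neq q$, either $a_{pq}=0$ or $U_{p,t}=U_{q,t}$. So (\ref{normal}) and Lemma \ref{deriv} give $Q_t(\hat f_t)\le Q_t(f^\circ)\le K$. Put $r=\hat f_t-f_t$. A second use of (\ref{normal}) and Lemma \ref{deriv} gives $\|r_q\|_\infty\le K$ and
\begin{equation}\label{resid}
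\|\C_pr\|_{H^\nu}\le Kh_1^\alpha,\qquad\sup_{U_{p,t}}\Big|\sum_qa_{pq}r_q+\C_p^{(2\nu)}r\Big|\le Kh_p^\alpha.
\end{equation}
By (\ref{coer}), $\sum_p\|r_p\|_{-\nu}^2\le M\sum_p\int r_p\,\C_pr\le Kh_1^\alpha\sum_p\|r_p\|_{-\nu}$. Hence
\begin{equation}\label{weak}
\|r_1\|_{-\nu}+\|r_2\|_{-\nu}\le Kh_1^\alpha.
\end{equation}
In this weak norm, both errors are thus of the dense order.

Let $E_q=\sup_{U_{q,t}}|r_q|$. The function $\phi=\partial_u^{2\nu}C_{pq}(u,\cdot)$ is bounded and has bounded variation, uniformly in $u$. For $0<\varepsilon<1$, mollification gives $\phi_\varepsilon$ with $\|\phi_\varepsilon\|_\infty\le K$, $\|\phi-\phi_\varepsilon\|_1\le K\varepsilon$ and $\|\phi_\varepsilon\|_{H^\nu}\le K\varepsilon^{-\nu}$. The complement of $U_{q,t}$ has measure at most $8\zeta_q$. Therefore
\begin{equation}\label{absorb}
\Big|\int\phi\,r_q\Big|\le K\big(\varepsilon E_q+\zeta_q+\varepsilon^{-\nu}h_1^\alpha\big).
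\end{equation}

In Case I and for $q\ne p$, we have $\|\phi\|_{H^\nu}\le K$, so (\ref{weak}) bounds this integral by $Kh_1^\alpha$. Since $a_{pq}=0$ and $|a_{pp}|\ge1/M$, (\ref{resid}) gives $E_p\le K\varepsilon E_p+K\varepsilon^{-\nu}h_p^\alpha$. A small fixed $\varepsilon$ yields $E_p\le Kh_p^\alpha$.

In Cases II and III, $U_{1,t}=U_{2,t}$ and the matrix $(a_{pq})$ has a bounded inverse. Then (\ref{resid}) and (\ref{absorb}) give $E_1+E_2\le K\varepsilon(E_1+E_2)+K\varepsilon^{-\nu}h_2^\alpha$, so $E_1+E_2\le Kh_2^\alpha$. Together with (\ref{eta}), this shows that a gap corresponding to an interval outside $\Delta_q$ is not active for $q$. By (A4) and Taylor's formula, $\max_t|\beta_q(s,t)|\ge c$ at a small fixed distance inside either end of $\Delta_q$. So the first and last gaps corresponding to $\Delta_q$ are active. The points of $\hat S_1$ are therefore assigned correctly, and in all three cases the rate for the lags follows from Lemma \ref{lines}.

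In Case II the constraint (\ref{constraint}) is then imposed. Both $f^\circ$ and $f_t$ satisfy it, so (\ref{resid})--(\ref{absorb}) hold for the new minimizer, and $r_1,r_2$ have disjoint supports. Hence
$$|a_{11}r_1+a_{12}r_2|\ge M^{-1}\max(|r_1|,|r_2|).$$
The second bound in (\ref{resid}) with $p=1$ alone now gives $E_1+E_2\le K\varepsilon(E_1+E_2)+K\varepsilon^{-\nu}h_1^\alpha$. We have shown $E_p\le Kh_{\omega(p)}^\alpha$ in every case.

Finally, let $s\in\Delta_p$. If $\kappa=0$, then $s'\in\Delta_p$ and $|s-s'|\le K\zeta_p$. If $\kappa\ge1$, then $\beta_p1_{\Delta_p}$ is Lipschitz, and either $|s-s'|\le K\zeta_p$, or both points are within $K\eta_p$ of an end of $\Delta_p$, where $|\beta_p|\le K\eta_p^\kappa$. By (\ref{eta}),
$$|f_{p,t'}(t'-s')-\beta_p(s,t)|\le Kh_{\pi(p)}^\alpha\le Kh_{\omega(p)}^\alpha,$$
which completes the proof.
\end{proof}

\section{Optimality}
None of the rates in Theorem 1 can be improved. In particular, in Case III no refinement of the grid of $X_1$ improves the rate for $\beta_1$.

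\begin{theorem}
Let $M$ be sufficiently large, depending on $\alpha,\nu,\kappa,\tau$, and let $m/n^{1/(2\gamma)}\to\infty$. There is $c>0$ such that, for each of Cases I, II and III and for $p,k\in\{1,2\}$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_P\ P\Big(\sup_{\Delta_p\times I}|\check\beta-\beta_p|\ge c\,h_{\omega(p)}^\alpha\Big)&\ge\tfrac14,\\
\liminf_{n\to\infty}\ \inf_{\check\delta}\ \sup_P\ P\Big(|\check\delta-\delta_{pk}|\ge c\,b_{\pi(p)}^{\alpha+1-\kappa}\Big)&\ge\tfrac14.
\end{align*}
The infima are over all estimators and the suprema over the class. Both bounds hold when the covariances are known, and the first also when the lags are known.
\end{theorem}
\begin{proof}
Let $L=(1-\partial_s^2)^\nu$, and let $G$ have Fourier transform $(1+y^2)^{-\nu}$. Then $G*L\phi=\phi$ for compactly supported $\phi$ with $2\nu$ bounded weak derivatives. Take Gaussian predictors with $C_{pq}(u,v)=\Omega_{pq}G(u-v)$, where $\Omega_{11}=\Omega_{22}=1$, and $\Omega_{12}=\Omega_{21}$ is $0$ in Case I and $1/2$ otherwise. On each half-line $G$ is a polynomial times an exponential, and $a_{pq}=(-1)^\nu\Omega_{pq}$. Plancherel's formula and the extension of $H^\nu$ functions to $\mathbb R$ give (\ref{coer}). Thus (A3) holds.

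Take standard normal errors, fixed numbers of independent uniform times, and $\beta_0=0$. Let the lags be $\tau/5,\dots,4\tau/5$, assigned to the windows as the case requires. Let $\beta_q$ be a smooth function of $s$ alone that equals $(s-\delta_{qk})^\kappa$ near $\delta_{qk}$.

Consider an alternative that adds $z_qL\phi(s,t)$ to $\beta_q1_{\Delta_q}$, for a fixed $z\in\mathbb R^2$. Suppose that $\phi$ is supported in a rectangle with sides $2h\ge1/m$ in $s$ and $\lambda$ in $t$, and that for a small constant $c_0$
\begin{equation}\label{pert}
|\phi|\le Kc_0h^\gamma,\qquad\sup_t\int|L\phi(s,t)|\,ds\le Kc_0h^{\alpha+1}.
\end{equation}
We bound the Kullback--Leibler divergence for one subject in two ways. If the predictor curves are revealed, it is at most
$$K\iint\phi\,L\phi\le Kc_0^2\lambda h^{2\alpha+2\nu+1}.$$
Alternatively, given the times, the data are centred Gaussian with covariance matrix $\Sigma$ or $\Sigma'$, both at least the identity. The sum of the two divergences is
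$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_F^2.$$
The covariance of $X_p(u)$ and a response at $t$ changes by $(\Omega z)_p\phi(t-u,t)$. That of two responses changes by at most $K(\|\phi(\cdot,t)\|_1+\|\phi(\cdot,t')\|_1)$. No other entry changes. For each $t$, at most $Kmh$ grid points are affected. Averaging over the times gives the bound $Kc_0^2m_*\lambda h^{2\gamma+1}$, where $m_*=1$ if $(\Omega z)_1=0$ and $m_*=m$ otherwise. For the whole sample,
\begin{equation}\label{KL}
\mathrm{KL}\le Kc_0^2\,n\lambda h^{2\alpha+2\nu+1}\min(1,m_*h^{2\nu}).
\end{equation}

For the coefficient functions, let $h=h_{\omega(p)}$. In Cases I and II take for $z$ the $p$th unit vector, and fix $s_0$ in the interior of $\Delta_p$. In Case III take $z=(-1/2,1)$, and fix $s_0$ in the interior of $\Delta_1\cap\Delta_2$. In every case $m_*=m_{\omega(p)}$. Let $\psi\neq0$ be smooth and supported in $[0,1]$, and put
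$$\phi_l(s,t)=c_0h^\gamma\,\psi\Big(\frac{s-s_0}h\Big)\psi\Big(\frac{t-\tau}h-l\Big),\qquad0\le l<N=\lfloor(1-\tau)/h\rfloor.$$
These alternatives satisfy (A4) and (\ref{pert}), with $\lambda=h$. Their functions $\beta_p$ are at least $cc_0h^\alpha$ apart in the supremum norm. By (\ref{band}), (\ref{KL}) and Fano's inequality (Tsybakov 2009, Chapter 2), every test among them has maximal error probability at least $1-(Kc_0^2\log n+\log2)/\log N$. As $\log N\ge c\log n$, this exceeds $1/4$ for small $c_0$.

For the lags, take $\delta=\delta_{p1}$; the other end is treated by reflection. Let $z$ be the $p$th unit vector, $h=b_{\pi(p)}$ and $\xi=c_0h^{\alpha+1-\kappa}$. Then $m_*=m_{\pi(p)}$. With $x_+^0=1_{x\ge0}$, let $\Psi$ vanish to the left of $\delta-\xi$ and solve
$$L\Psi=F,\qquad F(s)=(s-\delta+\xi)_+^\kappa-(s-\delta)_+^\kappa.$$
Since $\int_{-\infty}^{\delta+h}|F|\le Kc_0h^{\alpha+1}$, variation of constants gives $|\Psi^{(i)}|\le Kc_0h^{\gamma-i}$ for $i<2\nu$ and $s\le\delta+h$. On $(\delta,\delta+h]$ we have $|F^{(i)}|\le Kc_0h^{\alpha-i}$, so there the equation extends the bound on $\Psi^{(i)}$ to $i\le\lceil\gamma\rceil$.

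Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Then $\phi(s)=\Psi(s)\chi((s-\delta)/h)$ satisfies (\ref{pert}), and $L\phi=F$ for $s\le\delta+h/2$. The alternative therefore has the window $[\delta-\xi,\delta_{p2}]$. Its coefficient function is $\beta_p+\varphi$, where
$$\varphi=L\phi\ \text{ for }s>\delta,\qquad\varphi=(s-\delta+\xi)^\kappa-(s-\delta)^\kappa\ \text{ for }s\le\delta.$$
The function $\varphi$ is smooth and vanishes beyond $\delta+h$. For $i\le\lceil\alpha\rceil$, its $i$th derivative is $O(c_0h^{\alpha-i})$ on $[\delta,\delta+h]$ and $O(\xi)$ on $[-1,\delta]$. So $\varphi\in\Ho^\alpha(Kc_0)$, and (A4) holds. By (\ref{KL}), the divergence is at most $1/2$ for small $c_0$. By Pinsker's inequality the total variation distance is then at most $1/2$. Under one of the two distributions, any estimator errs by at least $\xi/2$ with probability at least $1/4$.
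\end{proof}

\section{Basis expansion}
We now drop (A3) and (A4) and turn to the setting of Liu et al.\ (2019). Suppose that
\begin{equation}\label{basis}
\beta_p(s,t)=\sum_{l=1}^{N_p}B_{pl}\Big(\frac{s-\delta_{p1}}{\delta_{p2}-\delta_{p1}}\Big)\theta_{pl}(t),
\end{equation}
with known $B_{pl}\in C^1[0,1]$ and unknown $\theta_{pl}\in\Ho^\alpha(M)$, $\alpha\ge1$. The vector $\delta$ of lags lies in a known compact set $\mathcal D$, whose elements give nondegenerate windows in $[0,\tau]$. In this section, constants may depend on the distribution and on the basis.

Let $f_{d,\vartheta,t}$ be the pair in (\ref{fdef}) for lags $d$ and coefficient vector $\vartheta$. Put $\C=(\C_1,\C_2)$, $A_d(t)\vartheta=\C f_{d,\vartheta,t}\in(L^2[0,1])^2$ and $g_t=A_\delta(t)\theta(t)$. Let $\Pi_{d,t}$ be the orthogonal projection on the range of $A_d(t)$. The identification conditions are:
\begin{itemize}
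\item[(B1)] $A_d(t)$ is injective for all $d\in\mathcal D$ and $t\in I$.
\item[(B2)] $\Theta(d):=\int_I\|g_t-\Pi_{d,t}g_t\|_2^2\,dt\ge c|d-\delta|^2$ for all $d\in\mathcal D$.
\end{itemize}
For known lags (B2) is void, and (B1) says that the limit of the covariance matrix inverted by Liu et al.\ (2019) is nonsingular. Their proof needs this as well.

Both conditions hold if each basis is linearly independent, $\C$ is injective on pairs of finite signed measures, and no $\beta_p(\delta_{pk},\cdot)$ vanishes identically. Indeed (B1) is then clear, and $\Theta$ is continuous. If $\Theta(d)=0$, every $f_t$ has the form $f_{d,\vartheta,t}$, and comparing jumps gives $d=\delta$. If $d\to\delta$ with $(d-\delta)/|d-\delta|\to z$, then $(f_t-f_{d,\theta(t),t})/|d-\delta|$ converges weakly to a pair of measures $\mu_t$ with atoms $\pm z_{pk}\beta_p(\delta_{pk},t)$. On an open set of $t$ some atom is nonzero, so $\C\mu_t$ is outside the range of $A_\delta(t)$. Hence $\Theta(d)/|d-\delta|^2$ has a positive limit, and compactness gives (B2).

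For a function $F$ on $[0,1]\times I_q$, let $F^\sharp(y,x)$ be its integral over $\{u\le y,\,v\le x\}$. Put $\|F\|_*=\iint|F^\sharp|\,d\mu\,d\mu$, where $\mu$ is Lebesgue measure plus a unit mass at $1$. Define $\tilde\C_p$ by (\ref{fdef}) with the raw kernels $\tilde C_{pq}$.
\begin{itemize}
\item For the lags, let $(\hat\delta,\tilde\theta)$ minimize, to within $1/n$,
$$\sum_p\big\|(u,t)\mapsto\tilde C_{p3}(u,t)-\tilde\C_pf_{d,\vartheta(t),t}(u)\big\|_*$$
over $d\in\mathcal D$ and continuous $\vartheta$ with components bounded by $M$.
\item For the coefficients, split $I$ into equal intervals of length $h\asymp(\log n/n)^{1/(2\alpha+1)}$. Let $\hat\Gamma_p(y,\cdot)$ be the piecewise polynomial fit of degree $\lceil\alpha\rceil-1$ to $\int_0^y\tilde C_{p3}(u,\cdot)\,du$. Let $\hat\theta(t)$ minimize over $\vartheta$
$$\sum_p\int_0^1\Big(\hat\Gamma_p(y,t)-\int_0^y\tilde\C_pf_{\hat\delta,\vartheta,t}\Big)^2dy.$$
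\end{itemize}
Define $\hat\beta_p$ by inserting $\hat\delta$ and $\hat\theta$ in (\ref{basis}), with each $B_{pl}$ extended continuously by constants outside $[0,1]$.

\begin{theorem}
Assume (\ref{basis}), (B1), (B2), (A2), and (A1) with Lipschitz densities. Let $C_{pq}\in\Ho^{\max(\alpha,2)}(M)$ on $[0,1]^2$ for $p,q\le2$, and let $m\to\infty$. Then
$$|\hat\delta-\delta|=O_P\Big(\frac1{\sqrt n}+\frac1m\Big),\qquad\sup_{\Delta_p\times I}|\hat\beta_p-\beta_p|=O_P\Big(\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+1}}+\frac1m\Big).$$
If (A2) is replaced by bounded fourth moments of the errors and of $X_p(u)$, the first conclusion still holds and the supremum tends to zero in probability.
\end{theorem}
\begin{proof}
Put $\varepsilon_n=n^{-1/2}+1/m$ and $R_{pq}=(\tilde C_{pq}-C_{pq})^\sharp$. We condition as in Lemma \ref{raw}, and at first use only fourth moments. The proof of (\ref{weights}) with $\sigma=1$ applies to $L^2$ norms in place of $\psi_1$ norms. So $R_{pq}(y,x)$ has variance at most $K/n$.

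All six surfaces are Lipschitz. Hence $|\bar C_{pq}-C_{pq}|\le K(\ell_p+1/m)$, except when $p=q=1$ on a band of area $K(\ell_1+1/m)$, where the difference is bounded. For $p=2$ the densities are Lipschitz, so $\bar C_{2q}$ equals the unweighted cell mean of $C_{2q}$ up to $O(\ell_2^2+1/m)$. When cell means are integrated over a rectangle, only boundary cells produce an error, of total size $O(\ell_2^2)$. Thus $E|R_{pq}(y,x)|\le K\varepsilon_n$ for all $y,x$, and $\|\tilde C_{pq}-C_{pq}\|_*=O_P(\varepsilon_n)$.

Integration by parts in $v$ gives
\begin{equation}\label{parts}
\Big|\int_0^y(\tilde\C_p-\C_p)f_{d,\vartheta,t}\Big|\le K|\vartheta|\sum_{q\le2}\Big(\sum_k|R_{pq}(y,t-d_{qk})|+\int_0^1|R_{pq}(y,v)|\,dv\Big).
\end{equation}
After integration over $t$, the right side is at most $K\sum_q\int|R_{pq}(y,v)|\,dv$ for every candidate $(d,\vartheta)$. Comparing the criterion at $(\hat\delta,\tilde\theta)$ and at the truth, we find that $F(\cdot,t)=g_t-A_{\hat\delta}(t)\tilde\theta(t)$ satisfies $\sum_p\|F_p\|_*=O_P(\varepsilon_n)$. Put
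$$w(\cdot,t)=g_t-\Pi_{\hat\delta,t}g_t=(\mathrm{Id}-\Pi_{\hat\delta,t})\big(A_\delta(t)-A_{\hat\delta}(t)\big)\theta(t).$$
The columns of $A_d(t)$ have components $\int C_{pq}(u,t-s)\Phi_d(s)\,ds$, where $\Phi_d$ is a rescaled basis function cut off at its window. We have $\|\Phi_d-\Phi_\delta\|_1\le K|d-\delta|$. The Gram matrices of the columns are Lipschitz in $t$, and have bounded inverses by (B1) and compactness. Hence $w$ and $\partial_uw$ are bounded and Lipschitz in $t$, with constants at most $K|\hat\delta-\delta|$. Integrating by parts once in each variable and using (B2),
$$c|\hat\delta-\delta|^2\le\Theta(\hat\delta)=\sum_p\iint w_pF_p\le K|\hat\delta-\delta|\sum_p\|F_p\|_*.$$
This proves the first conclusion.

Next, $\|\tilde C_{pq}-C_{pq}\|_2=O_P(1)$, so $R_{pq}$ is H\"older of order $1/2$ with constant $O_P(1)$. Under (A2), Lemma \ref{raw}(ii) with $\sigma=1$, applied on a grid of mesh $n^{-2}$, gives $\|R_{pq}\|_\infty=O_P((\log n/n)^{1/2}+1/m)$.

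The function $\Gamma_p(y,t)=\int_0^yg_p(u,t)\,du$ is in $\Ho^\alpha(K)$ as a function of $t$. So the bias of $\hat\Gamma_p$ is $O(h^\alpha+\ell_2+1/m)=O(h^\alpha+1/m)$. The random part of $\hat\Gamma_p$ is H\"older of order $1/2$ in $y$ with constant $O_P(h^{-1/2})$. The same grid argument, with $\lambda=h$, bounds it uniformly by $O_P((\log n/(nh))^{1/2})=O_P(h^\alpha)$.

With fourth moments only, arbitrarily fine fixed grids give $\|R_{pq}\|_\infty=o_P(1)$. Summing second moments over the $O(1/h)$ intervals bounds the random part of $\sup_t\|\hat\Gamma_p(\cdot,t)-\Gamma_p(\cdot,t)\|_2^2$ by $O_P(1/(nh^2))=o_P(1)$.

By (B1) and compactness, the linear map that sends $\vartheta$ to the primitive of $A_\delta(t)\vartheta$ is bounded below, uniformly in $t$. By (\ref{parts}), the map used to define $\hat\theta(t)$ differs from it by $O(\max_{p,q}\|R_{pq}\|_\infty+|\hat\delta-\delta|)$. So, with probability tending to one,
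$$\sup_t|\hat\theta(t)-\theta(t)|\le K\Big(\max_p\sup_t\|\hat\Gamma_p(\cdot,t)-\Gamma_p(\cdot,t)\|_2+\max_{p,q}\|R_{pq}\|_\infty+|\hat\delta-\delta|\Big).$$
The remaining conclusions follow because the extended $B_{pl}$ are Lipschitz.
\end{proof}

With $\mathcal D=\{\delta\}$ and $\tau=\max(\delta_{12},\delta_{22})$, this gives the conclusion of Theorem 1 of Liu et al.\ (2019), for a different estimator. The root-$n$ rate for $m\ge\sqrt n$ is analogous to that of Boysen and Munk (2008) for step functions under a known operator.

\section{Prediction}
We return to the assumptions of Theorem 1. For the curves $X_1^*,X_2^*$ of a new subject, put
$$Y^*(t)=\sum_q\int f_{q,t}X_q^*,\qquad\hat Y^*(t)=\sum_q\int\hat f_{q,t'}X_q^*.$$
Thus $Y^*$ is the centred conditional mean of the response. The dense rate bounds the prediction error even in Case III, although we do not claim that this bound is optimal.

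\begin{corollary}
In all three cases, $\sup_{t\in I}E[(\hat Y^*(t)-Y^*(t))^2\mid\text{data}]=O_P(h_1^{2\alpha})$.
\end{corollary}
\begin{proof}
At a grid point the expectation equals $\sum_p\int r_p\,\C_pr$. By (\ref{resid}) and (\ref{weak}), this is at most $Kh_1^{2\alpha}$. For other $t$, use $\|f_{q,t}-f_{q,t'}\|_1\le K/n$.
\end{proof}

\section{Implementation}
The singular lines in section 3 are found by one-dimensional scans and polynomial fits, so no search over all four lags is needed. Each $\hat f_t$ solves a finite-dimensional convex problem. The procedure uses $\alpha,\nu,\kappa,\tau$ and $M$, but not the covariances, the design densities or the case. It uses only one response and two values of $X_2$ per subject. This does not affect the rates, but in practice one would pool all visits.

We have not studied data-driven tuning or finite-sample performance. Theorems 1 and 2 also leave open the rates for coupled predictors with a common lag, and for cross-covariances that are neither coupled nor uncoupled in our sense.

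\begin{thebibliography}{99}
\bibitem{BH} Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

\bibitem{BM} Boysen, L. and Munk, A. (2008). Jump estimation in inverse regression. arXiv:0803.2119.

\bibitem{GJTZ} Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44(5), 787--818.

\bibitem{GTZ} Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\it The Annals of Statistics}, 34(1), 350--372.

\bibitem{GLC} Guan, T., Lin, Z. and Cao, J. (2018). Estimating historical functional linear models with a nested group bridge approach. arXiv:1809.05091.

\bibitem{HH} Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. {\it Journal of the Royal Statistical Society, Series B}, 78(3), 637--653.

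\bibitem{Har} Harezlak, J., Coull, B. A., Laird, N. M., Magari, S. R. and Christiani, D. C. (2007). Penalized solutions to functional regression problems. {\it Computational Statistics and Data Analysis}, 51(10), 4911--4925.

\bibitem{HW} Huang, Y. and Wang, Q. (2022). A functional information criterion for region selection in functional linear models. {\it Statistica Sinica}, 32, 653--671.

\bibitem{KSL} Kim, K., \c Sent\"urk, D. and Li, R. (2011). Recent history functional linear models for sparse longitudinal data. {\it Journal of Statistical Planning and Inference}, 141(4), 1554--1566.

\bibitem{KLO} Kneip, A., Liebl, D. and Otto, S. (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

\bibitem{KPS} Kneip, A., Po\ss, D. and Sarda, P. (2016). Functional linear regression with points of impact. {\it The Annals of Statistics}, 44(1), 1--30.

\bibitem{LAH} Liu, H., Aivaliotis, G. and Houwing-Duistermaat, J. (2019). On estimation of the effect lag of predictors and prediction in functional linear model. arXiv:1907.09808. Journal version, with V. Kumar, in {\it Statistics in Biosciences} (2023).

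\bibitem{MR} Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model. {\it Canadian Journal of Statistics}, 31(2), 115--128.

\bibitem{MP} Mohammadi, N. and Panaretos, V. M. (2021). Functional data analysis with rough sample paths? arXiv:2105.12035.

\bibitem{Pom} Pomann, G. M., Staicu, A. M., Lobaton, E. J., et al.\ (2016). A lag functional linear model for prediction of magnetization transfer ratio in multiple sclerosis lesions. {\it The Annals of Applied Statistics}, 10(4), 2325--2348.

\bibitem{Poss} Po\ss, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T. D. and Feldman Barrett, L. (2019). Super-consistent estimation of points of impact in nonparametric regression with functional predictors. arXiv:1905.09021.

\bibitem{RD} Ramsay, J. O. and Dalzell, C. J. (1991). Some tools for functional data analysis. {\it Journal of the Royal Statistical Society, Series B}, 53(3), 539--572.

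\bibitem{SY} Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\it The Annals of Mathematical Statistics}, 37(1), 66--89.

\bibitem{Tsy} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem{Ver} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

\bibitem{XC} Xun, X. and Cao, J. (2019). Sparse estimation of historical functional linear models with a nested group bridge approach. arXiv:1905.11676.

\bibitem{YY} Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\end{thebibliography}
\end{document}
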